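# Filling the Stochastic Knapsack Exactly: A Quasi-Polynomial Bound on the Benefit of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of filling a knapsack of integer capacity $C$ exactly, using $n$ items whose sizes are independent nonnegative integer random variables, revealed on insertion. Dean, Goemans and Vondrák showed that maximizing the probability of success over adaptive policies is PSPACE-hard. We ask how much of this probability is due to adaptivity. We prove that some fixed set of items always achieves a $C^{-O(\log C)}$ fraction of the adaptive optimum, for any number of items and any distributions. For infinitely many $C$, there are instances in which every fixed set loses a factor of $C^{1.44}$. A quasi-polynomial upper bound, depending also on $n$, holds for every nonnegative payoff determined by a sum in a finite commutative monoid. As a consequence, $O(nC^2)$ arithmetic operations suffice to find a policy for exact filling within a factor $C^{O(\log C)}$ of optimal. Whether the gap is polynomial in $C$ remains open.

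## 1. Introduction

The subset sum problem asks for a set of items whose sizes add up to a given integer $C$. In its stochastic version, the sizes $s_1,\dots,s_n$ are independent nonnegative integer random variables with known distributions. An item reveals its size when it is inserted, and it cannot be removed. The goal is to maximize the probability that the inserted items have total size exactly $C$. An *adaptive policy* chooses each item after seeing the previous sizes, whereas a *fixed set* is chosen in advance. We call the ratio of their optimal success probabilities the *adaptivity gap*.

Exact filling and fixed sets both appear in the work of Dean, Goemans and Vondrák [6], in two separate results. For the expected value packed, they show that a fixed set is within a constant factor of every adaptive policy. For exact filling, they show that adaptive policies can simulate Arthur-Merlin games, with the digits of the total size serving as the referee's memory. To our knowledge, the adaptivity gap of this second problem has not been studied.

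One might expect this gap to be exponential in a power of $C$. Suppose that Arthur shows a random bit and Merlin must repeat it, $t$ times in a row. An automaton with $O(t)$ states can referee this game, because it reuses its memory in every round. An adaptive Merlin always wins, while one who answers in advance wins with probability $2^{-t}$. We show that a knapsack cannot reuse its digits in this way. The only property of addition responsible for this is that the total does not depend on the order of the items.

### 1.1. Outline of Results

Our upper bounds are multiplicative, so they apply however small the optimal probability is. They relax neither the capacity nor the target. All logarithms are in base 2.

- In Section 3 we bound adaptive policies by a family of multiplicative supermartingales.
- In Section 4 we treat any nonnegative payoff that depends only on a sum in a commutative monoid with $N$ elements. If the items have $M$ possible nonzero sizes in all, the gap is at most $(M+1)N^{\lceil\log M\rceil}$. The proof exchanges items between independent runs of the policy without changing the total of any run.
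- In Section 5 we remove the dependence on the items for exact filling, where the gap is at most $(C+2)^{5\log C+22}$.
- In Section 6 we show that the gap for exact filling can be $C^{\log e-o(1)}$, for infinitely many $C$. The exponent $\log e\approx1.4427$ is exact for Bernoulli items in unlimited supply. For general items, our bounds leave the logarithm of the worst gap between orders $\log C$ and $\log^2 C$.
- In Section 7 we obtain the same approximation factors by dynamic programming. We also show that the PSPACE-hard promise problem of [6] falls into the class AM once the success probability of its NO instances is below $C^{-\kappa\log M}$, for a suitable constant $\kappa$.

### 1.2. Literature Review

Most work on the stochastic knapsack problem concerns expected value. The gap for fixed sequences is at most 4 [7]. The bound of 9.5 for fixed sets [6] has been improved to 8.47 by Barak and Talgam-Cohen [3], in the model where an overflow forfeits all value. Bhalgat, Goel and Khanna [4] and Li and Yuan [15] give approximation schemes that use slightly more capacity. These arguments rely on the fact that a smaller size is never worse, which fails for exact filling.

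The closest objective to ours is the probability of reaching a target value, studied by İlhan, Iravani and Daskin [14]. With a limit on the number of items, Fu, Li and Xu [11] approximate this probability within an additive $\epsilon$, after lowering the target by a factor $1-\epsilon$. Such a guarantee is empty when the optimum is below $\epsilon$. Adaptivity gaps for wider classes of objectives, as in [13], assume structure such as submodularity. Decoupling inequalities [8] compare adaptive sums with conditionally independent ones, chiefly through their moments. For the probability of one prescribed total, we know of no earlier bound except the number of leaves of the decision tree, which can be exponential.

Several of our tools are borrowed. Bounding a policy by a martingale is the method of [6]. Lemma 2 is the optimality condition for log-optimal portfolios, and Lemma 5 uses the method of types; see [5] for both. Exchanging random coordinates between two strings is the uniform crossover of population genetics, analyzed by Rabani, Rabinovich and Sinclair [16]. Lemma 4 is a variant of Finner's inequality [10]. Section 5 groups items at random, as in color-coding [1], and handles groups that rarely have nonzero size much as in [4, 11].

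## 2. Preliminaries

We let sizes take values in a finite commutative monoid $Q$, that is, a finite set with an associative and commutative addition and a neutral element $0$. Let $N=|Q|$. The items $i\in[n]$ have independent random sizes $s_i\in Q$, and $size(S)=\sum_{i\in S}s_i$. We are given a payoff function $u:Q\to\mathbb{R}_{\ge0}$.

A policy inserts items one by one, each at most once, and may stop at any time. If $T$ is the set it has inserted, it receives $u(size(T))$. Let $ADAPT$ be the largest expected payoff of a policy. By backward induction, a deterministic policy attains it. Define
$$FIXED=\max_{S\subseteq[n]}\mathbf{E}[u(size(S))].$$
Let $M$ be the number of pairs $(i,a)$ with $a\ne0$ and $\Pr[s_i=a]>0$. We assume $M\ge1$, and note that $M\le nN$.

For *exact filling* with capacity $C\ge1$, we take $Q=\{0,\dots,C+1\}$, with sizes and sums truncated at $C+1$. The payoff is the indicator of $C$. Then $N=C+2$, and $ADAPT$ is the quantity called $\hat p$ in [6].

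The model also covers the probability $\hat p(V)$ of packing value at least $V$, when values are nonnegative integers and each may be correlated with its own item's size [6]. Here we record the size truncated at $C+1$ and the value truncated at $V$, so $N=(C+2)(V+1)$. A further integer resource, or a limit on the number of items, takes one more coordinate.

**Example.** Let $C$ be odd. One item has size uniform on $\{1,3,\dots,C\}$, and the others have deterministic sizes $2,4,\dots,C-1$. An adaptive policy inserts the random item and then supplies the difference, so $ADAPT=1$. By parity, a successful fixed set contains the random item, and only one size of that item will do. Hence $FIXED=2/(C+1)$.

## 3. Bounding an adaptive policy by tests

Partition the items into groups $I_1,\dots,I_m$. Until Section 5, the reader may think of each group as a single item. Let $Q_b\subseteq Q$ consist of the values taken with positive probability by $size(S)$ for some $S\subseteq I_b$.

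A *row* is an element $x\in Q_1\times\dots\times Q_m$, and its *total* is $\sigma(x)=\sum_b x_b$. A run of a policy produces the row $X$ given by $X_b=size(T\cap I_b)$, and its payoff is $u(\sigma(X))$.

A *test* for group $b$ is a function $f:Q\to\mathbb{R}_{\ge0}$ such that
$$\mathbf{E}[f(size(S))]\le1\qquad\text{for every }S\subseteq I_b.$$
We can view a test as a bet on the group from which no fixed set profits. When groups are single items, an adaptive policy cannot profit from the product of such bets.

**Lemma 1.** *Suppose $I_i=\{i\}$ for all $i$. For any policy and any tests $f_1,\dots,f_n$, we have $\mathbf{E}[\prod_i f_i(X_i)]\le1$.*

*Proof.* The definition of a test gives $f_i(0)\le1$ and $\mathbf{E}[f_i(s_i)]\le1$. Let $Z_t$ be the product of $f_i(s_i)$ over the items inserted in the first $t$ steps. The size of the next item is independent of the history, so $Z_t$ is a supermartingale with $Z_0=1$. An item that is never inserted contributes $f_i(X_i)=f_i(0)\le 1$. Hence $\prod_i f_i(X_i)\le Z_n$, and $\mathbf{E}[Z_n]\le1$. $\square$

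Conversely, every distribution on $Q_b$ differs by a test from one that can be produced without adaptivity.

**Lemma 2.** *Let $\tau$ be a probability distribution on $Q_b$. There are a test $f$ for group $b$ and a random set $S\subseteq I_b$, independent of the sizes, such that the distribution $p$ of $size(S)$ satisfies $\tau(a)=f(a)p(a)$ for all $a\in Q_b$.*

*Proof.* The distributions produced by random subsets of $I_b$ form a compact convex set. Choose $p$ in this set to maximize $\prod_a p(a)^{\tau(a)}$, where $a$ ranges over the support of $\tau$. A uniformly random subset makes this product positive, so $p$ is positive on the support of $\tau$. Let $f=\tau/p$ there and $f=0$ elsewhere.

Let $p'$ be the size distribution of any subset of $I_b$. By optimality, the right derivative of $\sum_a\tau(a)\ln((1-t)p(a)+tp'(a))$ at $t=0$ is nonpositive. This derivative is $\sum_a f(a)p'(a)-1$, so $f$ is a test. $\square$

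## 4. The crossover network

The entries of the row $X$ depend on each other, while a fixed set produces independent entries. We could obtain independence by taking each entry from a different run, but this would spoil the total. However, if two rows have the same sum on a set of columns, they can exchange those columns and keep their totals. We use this observation in several stages, doubling the number of runs mixed together at each stage.

Let $r=2^j$, and consider an array $W$ with rows $W^k$ indexed by $k\in\{0,1\}^j$. The *crossover network* has stages $\ell=1,\dots,j$. In stage $\ell$, we pair the rows whose indices differ only in bit $\ell$. For each pair and each column, an independent fair coin decides whether the two entries are swapped. Let $Y^k$ be the rows after the last stage, and let $\mathcal{E}$ be the event that the network preserves all totals:
$$\sigma(Y^k)=\sigma(W^k)\qquad\text{for all }k.$$
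We estimate the probability of $\mathcal{E}$ from both sides.

**Lemma 3.** *If the rows of $W$ are independent and identically distributed, and independent of the coins, then $\Pr[\mathcal{E}]\ge N^{-jr/2}$.*

*Proof.* Write $q_j$ for this probability. We use induction on $j$, starting from $q_0=1$. Split the array into two halves according to bit $j$. The first $j-1$ stages act on the halves as two independent copies of the smaller network.

Condition on the coins of stage $j$. For $k\in\{0,1\}^{j-1}$, let $J_k$ be the set of columns that this stage swaps between rows $(k,0)$ and $(k,1)$. If a half has rows $y^k$ after stage $j-1$, define its *signature* to be
$$\Big(\sum_{b\in J_k}y^k_b\Big)_{k\in\{0,1\}^{j-1}}\in Q^{r/2}.$$
Let $\alpha(z)$ be the probability that a half has preserved its totals after stage $j-1$ and has signature $z$. This probability is the same for both halves, and $\sum_z\alpha(z)=q_{j-1}$.

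If the two signatures agree, stage $j$ replaces part of each row by entries with the same sum. Since addition is commutative, no total changes. By the Cauchy-Schwarz inequality, the conditional probability of $\mathcal{E}$ is therefore at least
$$\sum_z\alpha(z)^2\ \ge\ q_{j-1}^2\,N^{-r/2}\ \ge\ N^{-(j-1)r/2}\,N^{-r/2}.\qquad\square$$

The *type* of $W$ is $\tau=(\tau_1,\dots,\tau_m)$, where $\tau_b$ is the empirical distribution of the $r$ entries in column $b$.

**Lemma 4.** *Fix an array $W$ of type $\tau$. For any nonnegative function $h$ on rows, taking the expectation over the coins,*
$$\mathbf{E}\Big[\prod_k\sqrt{h(Y^k)}\Big]\le\Big(\sum_y h(y)\prod_b\tau_b(y_b)\Big)^{r/2}.$$

*Proof.* List the coins as $c_1,\dots,c_L$, with earlier stages first. Define
$$h_k^t=\mathbf{E}[h(Y^k)\mid c_{t+1},\dots,c_L].$$
We claim that $\mathbf{E}[\prod_k\sqrt{h_k^t}]$ is nondecreasing in $t$.

Fix $c_{t+1},\dots,c_L$. The coin $c_t$ controls two entries of one column. The coins of all later stages are fixed, so the two output rows $k',k''$ that will receive these entries are determined. Every other output row is unaffected by $c_t$, whatever the values of $c_1,\dots,c_{t-1}$. Thus $h_k^{t-1}=h_k^t$ for $k\notin\{k',k''\}$. For the remaining two rows, Cauchy-Schwarz gives
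$$\mathbf{E}_{c_t}\Big[\sqrt{h_{k'}^{t-1}h_{k''}^{t-1}}\Big]\le\sqrt{h_{k'}^{t}h_{k''}^{t}}.$$
This proves the claim. Comparing $t=0$ with $t=L$, we get
$$\mathbf{E}\Big[\prod_k\sqrt{h(Y^k)}\Big]\le\prod_k\sqrt{\mathbf{E}[h(Y^k)]}.$$

Finally, trace the entry $Y^k_b$ backwards through the network. At stage $\ell$, a fresh coin decides whether bit $\ell$ of its row index changes, so the entry comes from a uniformly random row of $W$. Different columns use different coins. Hence each $Y^k$ has distribution $\tau_1\times\dots\times\tau_m$. $\square$

We now combine the two estimates with Lemma 2. The event $\mathcal{G}$ and the constant $K$ below will be needed in Section 5.

**Lemma 5.** *Let $X$ be a random row and $\mathcal{G}$ an event. Suppose that $\mathbf{E}[\mathbf{1}_{\mathcal{G}}\prod_b f_b(X_b)]\le K$ for all tests $f_1,\dots,f_m$. Let $D$ be a positive integer with $D\ge\sum_b(|Q_b|-1)$. Then*
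$$\mathbf{E}[\mathbf{1}_{\mathcal{G}}\,u(\sigma(X))]\le K\,(D+1)\,N^{\lceil\log D\rceil}\,FIXED.$$

*Proof.* Let $A$ be the left-hand side, and assume $A>0$. Weighting rows by their payoff, define the distribution
$$\nu(x)=u(\sigma(x))\Pr[\mathcal{G},\,X=x]/A.$$
By hypothesis, any tests satisfy
$$\mathbf{E}_{x\sim\nu}\left[\frac{\prod_b f_b(x_b)}{u(\sigma(x))}\right]\le\frac KA.\tag{1}$$
Set $j=\lceil\log D\rceil$ and $r=2^j$, and draw the $r$ rows of $W$ independently from $\nu$.

For each possible type $\tau$ and each $b$, apply Lemma 2 to $\tau_b$, and fix the resulting test $f_b^\tau$ and distribution $p_b^\tau$. Let $F_\tau(x)=\prod_b f_b^\tau(x_b)$. With $\tau(W)$ denoting the type of $W$, define
$$\Lambda(W)=\prod_k\frac{F_{\tau(W)}(W^k)}{u(\sigma(W^k))}.$$
This is positive, because $f_b^\tau$ is positive on the support of $\tau_b$.

A type is determined by at most $D$ counts in $\{0,\dots,r\}$, so there are at most $(r+1)^D$ types. Summing over all of them, and using (1) and the independence of the rows,
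$$\mathbf{E}[\Lambda(W)]\le\sum_\tau\mathbf{E}\left[\prod_k\frac{F_\tau(W^k)}{u(\sigma(W^k))}\right]\le(r+1)^D\Big(\frac KA\Big)^r.\tag{2}$$

Now fix $W$, of type $\tau$. Let $h(y)=u(\sigma(y))/F_\tau(y)$ if $\prod_b\tau_b(y_b)>0$, and $h(y)=0$ otherwise. Then
$$\sum_y h(y)\prod_b\tau_b(y_b)\le\sum_y u(\sigma(y))\prod_b p_b^\tau(y_b)\le FIXED.$$
Indeed, the middle sum is the expected payoff of choosing the random sets of Lemma 2 independently and inserting their union.

The network only permutes entries within columns, so $\prod_kF_\tau(Y^k)=\prod_kF_\tau(W^k)$. On the event $\mathcal{E}$ it also preserves the payoff of each row, and then $\prod_k h(Y^k)=1/\Lambda(W)$. Lemma 4 therefore gives
$$\Pr[\mathcal{E}\mid W]\le\sqrt{\Lambda(W)}\ FIXED^{\,r/2}.$$
Averaging over $W$, and using Lemma 3, Jensen's inequality and (2),
$$N^{-jr/2}\le\Pr[\mathcal{E}]\le(r+1)^{D/2}\Big(\frac{K\cdot FIXED}{A}\Big)^{r/2}.$$
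Thus $A\le K(r+1)^{D/r}N^j\,FIXED$. Since $r\ge D$ and $(x+1)^{1/x}$ is decreasing, we have $(r+1)^{D/r}\le D+1$. $\square$

**Theorem 1.** *For independent sizes in a commutative monoid with $N$ elements, and any nonnegative payoff function of the total,*
$$ADAPT\le(M+1)\,N^{\lceil\log M\rceil}\,FIXED.$$

*Proof.* Put each item in its own group, so that $\sum_b(|Q_b|-1)=M$. Let $X$ be the row of an optimal policy. By Lemma 1, we may apply Lemma 5 with $\mathcal{G}$ the sure event, $K=1$ and $D=M$. $\square$

**Note.** The theorem is informative even when the capacity is exponentially large. For exact filling with a $\beta$-bit capacity and $n\geq 2$ items of two possible sizes each, the gap is $2^{O(\beta\log n)}$. A bit of the capacity is thus worth at most $O(\log n)$ bits of advantage to an adaptive policy.

## 5. Removing the dependence on the items

In this section we consider exact filling. We form $O(C^4)$ groups, chosen so that adaptivity within a group is of little use, and then apply Lemma 5. A successful run contains at most $C$ items of nonzero size, but it may contain any number of items of size zero, so we first control these.

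Let $\lambda_i=\Pr[s_i\ne0]$ and $\lambda(S)=\sum_{i\in S}\lambda_i$. Let $P(R,c)$ be the optimal success probability when the items in $R$ are available and the current total is $c$. Fix a deterministic policy that is optimal in every state, and let $\mathcal{S}$ be the event that it succeeds. The following bound resembles Lemma 2 of [6] and Lemma 2.1 of [11], but it holds conditionally on success.

**Lemma 6.** $\mathbf{E}[\mathbf{1}_{\mathcal{S}}\,\lambda(T)]\le C\cdot ADAPT$.

*Proof.* Consider a node of the decision tree, in state $(R,c)$, where the policy inserts $i$. Removing an available item cannot help, so $P(R\setminus\{i\},c)\le P(R,c)$. Given this node, the probability that $s_i\neq0$ and the run succeeds is
$$P(R,c)-(1-\lambda_i)P(R\setminus\{i\},c)\ge\lambda_iP(R,c).$$
Multiply by the probability of reaching the node, and sum over all such nodes. The right side becomes $\mathbf{E}[\mathbf{1}_{\mathcal{S}}\lambda(T)]$. The left side becomes the expectation of $\mathbf{1}_{\mathcal{S}}$ times the number of inserted items of nonzero size, which is at most $C\Pr[\mathcal{S}]$. $\square$

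Let $\delta=1/(4C)$. Call a set $S$ *sparse* if $|S|\le1$ or $\lambda(S)\le2\delta$. Subsets of sparse sets are sparse. Given a partition into groups, let $\mathcal{G}$ be the event that the run succeeds and, for every $b$, the set $T\cap I_b$ is sparse and contains at most one item of nonzero size.

**Lemma 7.** *There is a partition into $m=130C^4$ groups, some possibly empty, for which $\Pr[\mathcal{G}]\ge ADAPT/4$.*

*Proof.* By Lemma 6 and Markov's inequality, the successful runs with $\lambda(T)\le2C$ have probability at least $ADAPT/2$. It suffices to give a random partition that places each such run in $\mathcal{G}$ with probability at least $1/2$.

Call an item *heavy* if $\lambda_i>\delta$ and *light* otherwise. Reserve $m/2$ groups for each kind, and assign every item independently to a uniformly random group of its kind.

Fix a successful run with $\lambda(T)\le2C$. Let $\Psi$ be the sum of $\lambda_i\lambda_{i'}$ over ordered pairs of distinct items of $T$ in the same group. Then $\mathbf{E}[\Psi]\le8C^2/m$.

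Suppose some $S=T\cap I_b$ is not sparse. If the group is heavy, then $|S|\ge2$ gives $\Psi\ge2\delta^2$. If it is light, then $\Psi\ge\lambda(S)(\lambda(S)-\delta)\ge2\delta^2$. So this happens with probability at most $8C^2/(2\delta^2m)=64C^4/m$.

The run has at most $C$ items of nonzero size, and two of them share a group with probability at most $\binom C2\cdot 2/m\le C^2/m$. The two probabilities sum to at most $1/2$. $\square$

**Lemma 8.** *For any partition and any tests, $\mathbf{E}[\mathbf{1}_{\mathcal{G}}\prod_b f_b(X_b)]\le2$.*

*Proof.* Fix a group $b$. Let $g(0)=f_b(0)$, and $g(a)=(1-2\delta)f_b(a)$ for $a\ne0$. For a sequence $L$ of distinct items, let $first(L)$ be its first nonzero size, or $0$ if there is none. For a sparse set $S\subseteq I_b$, define
$$U(S)=\max_L\ \mathbf{E}[g(first(L))],$$
where $L$ ranges over sequences of distinct items of $I_b\setminus S$ such that $S\cup L$ is sparse. The empty sequence shows that $U(S)\ge f_b(0)$.

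We claim that $U(\emptyset)\le1$. In a sparse sequence $L$, the items following any given item all have size zero with probability at least $1-2\delta$. By independence,
$$\Pr[size(L)=a]\ge(1-2\delta)\Pr[first(L)=a]\qquad\text{for }a\ne0.$$
Also, $size(L)=0$ exactly when $first(L)=0$. Hence $\mathbf{E}[g(first(L))]\le\mathbf{E}[f_b(size(L))]\le1$, as claimed.

We follow the run with a variable $Z_b$, initially equal to $U(\emptyset)$. Suppose the policy inserts $i\in I_b$, having already inserted the set $S$ from this group. Unless $Z_b$ has been frozen, we update it as follows.

- If $S\cup\{i\}$ is not sparse, freeze $Z_b$ at $0$.
- If $S\cup\{i\}$ is sparse and $s_i\ne0$, freeze $Z_b$ at $g(s_i)$.
- If $S\cup\{i\}$ is sparse and $s_i=0$, set $Z_b=U(S\cup\{i\})$.

Before the update, $Z_b=U(S)$. When $S\cup\{i\}$ is sparse, placing $i$ in front of an optimal sequence for $S\cup\{i\}$ shows that
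$$\sum_{a\ne0}\Pr[s_i=a]\,g(a)+\Pr[s_i=0]\,U(S\cup\{i\})\le U(S).$$
So no update increases $Z_b$ in expectation. Each insertion affects only one group, and therefore $\prod_bZ_b$ is a nonnegative supermartingale with initial value at most 1.

Consider the end of a run in $\mathcal{G}$. If $X_b=0$, then $Z_b=U(T\cap I_b)\ge f_b(0)$. If $X_b\ne0$, then $Z_b=(1-2\delta)f_b(X_b)$, and this occurs for at most $C$ groups. Since $(1-2\delta)^C\ge1/2$, we obtain $\mathbf{1}_{\mathcal{G}}\prod_bf_b(X_b)\le2\prod_bZ_b$. Taking expectations completes the proof. $\square$

**Theorem 2.** *For exact filling with integer capacity $C\ge1$ and any number of items with independent nonnegative integer sizes,*
$$ADAPT\le(C+2)^{5\log C+22}\,FIXED.$$

*Proof.* Take the partition of Lemma 7. Since $\sum_b(|Q_b|-1)\le m(C+1)\le260C^5$, Lemma 8 lets us apply Lemma 5 with $K=2$ and $D=260C^5$. The payoff is 1 on $\mathcal{G}$, so
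$$ADAPT\le4\Pr[\mathcal{G}]\le8(D+1)(C+2)^{\lceil\log D\rceil}\,FIXED.$$
Finally, $\lceil\log D\rceil\le5\log C+10$ and $8(D+1)\le3^7C^5\le(C+2)^{12}$. $\square$

## 6. Bernoulli items and a lower bound

In the example of Section 2, a fixed set fails because it must guess one number between 1 and $C$. The loss can be larger than this. We show it with *Bernoulli items*, which have a given positive integer size with some positive probability, and size zero otherwise.

**Theorem 3.** *For infinitely many $C$, there are instances of exact filling with Bernoulli items in which*
$$ADAPT\ge C^{\log e-o(1)}\,FIXED>0.$$

*Proof.* For $d\ge1$, let $B=d2^d$ and $a_t=B+2^t$ for $t=0,\dots,d-1$. Set
$$C=\sum_ta_t=dB+2^d-1.$$

We claim that $x_0=\dots=x_{d-1}=1$ is the only nonnegative integer solution of $\sum_tx_ta_t=C$. More than $d$ terms sum to at least $(d+1)B>C$. Fewer than $d$ terms sum to at most $(d-1)(B+2^{d-1})<dB$. Thus $\sum_tx_t=d$ and $\sum_tx_t2^t=2^d-1$. If some $x_t\ge2$, merging two equal terms would express $2^d-1$ as a sum of fewer than $d$ powers of two. This is impossible, and the claim follows.

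For each $t$, take $k$ items that have size $a_t$ with probability $p$. A run succeeds exactly when one item of each kind has nonzero size. A policy can try each kind until this happens, so
$$ADAPT\ge(1-(1-p)^k)^d.$$
A fixed set with $y_t$ items of kind $t$ succeeds with probability
$$\prod_t y_tp(1-p)^{y_t-1}\le\prod_t\frac{y_tp\,e^{-y_tp}}{1-p}\le\Big(\frac1{e(1-p)}\Big)^d.$$
Choosing $p$ small and then $k$ large makes the ratio at least $e^d/2$. Since $2^d\le C<(d^2+1)2^d$, this is $C^{\log e-o(1)}$. $\square$

The bound on fixed sets in this proof does not depend on $k$, so it also holds with unlimited copies of each item. In that setting the exponent is exact.

**Theorem 4.** *Suppose there are finitely many kinds of Bernoulli items, each in unlimited supply. If some policy fills the knapsack exactly with positive probability, then some fixed set does so with probability at least $(C+1)^{-\log e}$.*

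*Proof.* Let kind $i$ have size $a_i$ with probability $p_i$. The equation $\sum_ix_ia_i=C$ has a nonnegative integer solution, and we take the lexicographically largest one.

We use a standard exchange argument from integer programming, as in [9]. Suppose distinct integer vectors $0\le y,y'\le x$ had $\sum_iy_ia_i=\sum_iy'_ia_i$. Then $x+(y-y')$ and $x-(y-y')$ would both be nonnegative solutions, and one would be lexicographically larger than $x$. Hence these sums are all distinct, and $\prod_i(x_i+1)\le C+1$.

Independently for each $i$, take a Poisson number of copies with mean $x_i/p_i$. The number of copies with nonzero size is then Poisson with mean $x_i$. For $x_i=0$ it equals $x_i$ surely. For $x_i\ge1$, Stirling's bound shows that it equals $x_i$ with probability
$$\frac{e^{-x_i}x_i^{x_i}}{x_i!}\ge\frac1{e\sqrt{x_i}}\ge(x_i+1)^{-\log e}.$$
The last step uses $(x+1)^{\log e}=e\,(\frac{x+1}2)^{\log e}\ge e\sqrt x$ for $x\ge1$. The random set therefore succeeds with probability at least $(C+1)^{-\log e}$, and so does one of its realizations. $\square$

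**Note.** We do not know whether the gap for general items is $C^{O(1)}$. Our proof loses a factor $N$ at every stage of the network because Lemma 3 preserves the totals at every stage, although Lemma 5 needs them only at the end.

## 7. Complexity results

The proofs of Theorems 1 and 2 do not find a good fixed set efficiently. However, as observed in [6], a fixed set can be inserted in any order. Its guarantee therefore passes to the best *ordered* policy, which examines the items in a prescribed order and inserts or discards each one. Such a policy can be computed without tracking the $2^n$ possible sets of remaining items.

**Theorem 5.** *For any prescribed order, the best ordered policy can be computed with $O(N(M+n))$ arithmetic and monoid operations, and its expected payoff is within a factor $(M+1)N^{\lceil\log M\rceil}$ of $ADAPT$. For exact filling, $O(nC^2)$ arithmetic operations suffice, and the factor is also at most $(C+2)^{5\log C+22}$.*

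*Proof.* Number the items in the given order. For $z\in Q$, let $H_{n+1}(z)=u(z)$ and
$$H_i(z)=\max\{H_{i+1}(z),\ \mathbf{E}[H_{i+1}(z+s_i)]\}.$$
This recursion computes the best ordered policy within the stated number of operations. Its expected payoff is $H_1(0)\ge FIXED$, so Theorems 1 and 2 apply. $\square$

In particular, for integer sizes and values we obtain a pseudo-polynomial algorithm that approximates $\hat p(V)$ within a factor quasi-polynomial in $n$, $C$ and $V$.

We finally consider capacities written in binary. Dean, Goemans and Vondrák prove that distinguishing $\hat p=1$ from $\hat p\le3/4$ is PSPACE-hard, and they remark that $3/4$ can be replaced by an exponentially small number. Theorem 1 limits how small this number can be relative to the capacity.

We use two published results. Given a polynomial-time recognizable set of strings of a given length and an integer $t$, the constant-round Arthur-Merlin protocol of Goldwasser and Sipser [12] distinguishes, with bounded error, whether the set has at least $t$ elements or at most $t/2$. Babai and Moran [2] show that every constant-round Arthur-Merlin protocol can be reduced to two messages, which defines the class AM.

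**Theorem 6.** *Consider exact filling with explicitly listed distributions, whose integer sizes and rational probabilities are written in binary. Let $\Gamma=(M+1)(C+2)^{\lceil\log M\rceil}$. The promise problem with YES instances $\hat p=1$ and NO instances $\hat p\le1/(2\Gamma)$ is in AM. Hence it is not PSPACE-hard under polynomial-time many-one reductions, unless AM = PSPACE.*

*Proof.* Let $q$ be the product of the denominators of all the probabilities. Represent each $s_i$ as a polynomial-time function of a uniform element $\omega_i\in[q]$. Merlin first sends a set $S$ of items. The set
$$\Omega_S=\{\omega\in[q]^n: size(S)=C\}$$
is recognizable in polynomial time. Let $t=\lceil q^n/\Gamma\rceil$, which has polynomially many bits.

In a YES instance, Theorem 1 provides a set $S$ with $|\Omega_S|\ge t$. In a NO instance, $FIXED\le\hat p$ gives $|\Omega_S|\le t/2$ for every $S$. The Goldwasser-Sipser protocol distinguishes these cases, and the whole interaction has a constant number of rounds. $\square$

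**Note.** For $C,M\ge2$ we have $\log(2\Gamma)=O(\log C\log M)$. So, unless AM = PSPACE, a PSPACE-hardness reduction cannot push the success probability of its NO instances down to $2^{-k}$ while using capacities of $o(k/\log M)$ bits.
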